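# How much bending does a 3-link magnetic microswimmer need to control its position?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Giraldi, Lissy, Moreau and Pomet showed that the position of a planar magnetic microswimmer with three equal links is small-time locally controllable when its rest shape is bent by an angle $\alpha_0\ne0$. They left the case $\alpha_0=0$ open. We settle it for all drag coefficients and magnetic moments: the property fails, except on an explicit set of moments contained in two planes. For an open set of parameters, including those of their simulations, local controllability by arbitrarily weak fields fails in every fixed time. We then measure what a small bend gains. For those parameters, a fixed time, and small $\alpha_0$ and field bound $h$, the largest disc of reachable positions around the starting point has radius of exact order $|\alpha_0|\min(h,|\alpha_0|)$.

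## I. INTRODUCTION

A chain of magnetized segments joined by springs is one of the simplest models of a microrobot driven by an external field. With the local drag law of [2], its motion obeys an ordinary differential equation in which the field is the control. The straight shape is singular for this system, because a field parallel to the swimmer exerts no torque.

In [1], the singularity is avoided by twisting one spring of a 3-link swimmer by an angle $\alpha_0$. A linear test then gives small-time partial local controllability (STPLC): the position of one end can be prescribed, the final orientation and shape being free. Whether this holds for $\alpha_0=0$ is left open in Remark 3 and in the conclusion of [1].

Other works on straight swimmers concern the full state. Two links are treated in [3], [4]. For three links and generic parameters, Moreau [5] proved local controllability around one particular longitudinal field, and [6] excludes the other values. These obstructions belong to the theory of quadratic drifts [8]–[10]. They do not decide the question of [1], since a free final shape displaces the end of the swimmer at the same order as the drift. Unreachable positions of a related swimmer were observed numerically in [7].

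In this paper, we determine exactly when the straight swimmer is STPLC. It generically is not, but for some swimmers the free final shape does defeat the drift. We also characterize the generic swimmers for which extra time does not help. Finally, we bound from both sides the neighbourhood provided by the theorem of [1]. Below a critical time, and for weak fields, its radius saturates at a multiple of $\alpha_0^2$, which we identify. As in [8], [9], we work with the primitive of the control. The idea of reading a minimal time from the sign of a quadratic form is borrowed from [11].

Section II presents the model and a second-order test. Section III treats the straight swimmer and Section IV the bent one. Section V gives examples, and Section VI lists remaining questions.

## II. MICROSWIMMER MODEL AND SECOND-ORDER TEST

### A. Formulation of the Problem

We use the model of [1]. The three links have length $\ell$, drag coefficients $\xi,\eta>0$ and real magnetic moments $M_1,M_2,M_3$. The springs have stiffness $\kappa>0$. We choose units in which $\ell=\eta=\kappa=1$, and set $k=\eta/\xi-1>-1$.

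Let $\mathbf x=(x,y)$ be the free end of the first link and $\Theta=(\theta_1,\theta_2,\theta_3)$ the angles of the links with the $x$-axis. Link $i$ has tangent $\mathbf e_i$, normal $\mathbf n_i=(-\sin\theta_i,\cos\theta_i)$ and midpoint $\mathbf x_i=\mathbf x+\sum_{j<i}\mathbf e_j+\mathbf e_i/2$.

*1) Elasticity.* The energy is $\frac12(\theta_2-\theta_1)^2+\frac12(\theta_3-\theta_2-\alpha_0)^2$, with $|\alpha_0|<\pi$. Its gradient is $K\vartheta$, where $\vartheta=\Theta-(0,0,\alpha_0)$ and $K$ is a constant matrix. The springs are thus restoring, as the text of [1] prescribes (the elastic torques displayed there have the opposite sign).

*2) Hydrodynamics.* The drag derives from the dissipation function
$$\tfrac12\sum_i\Big(\xi|\dot{\mathbf x}_i|^2+(1-\xi)(\mathbf n_i\cdot\dot{\mathbf x}_i)^2+\tfrac1{12}\dot\theta_i^2\Big).$$

*3) Magnetism.* The field is $\mathbf H=(v,u)$ in the fixed frame. It exerts the torque $M_i\mathbf H\cdot\mathbf n_i$ on link $i$. We measure it in the Euclidean norm, which is the same in the moving frame of [1].

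*4) Dynamics equations.* The force balance
$$\sum_i\big(\dot{\mathbf x}_i+k(\mathbf n_i\cdot\dot{\mathbf x}_i)\mathbf n_i\big)=0\tag{1}$$
determines $\dot{\mathbf x}$ linearly from $\dot\Theta$. The dissipation function then becomes $\frac12\dot\Theta^TG(\Theta)\dot\Theta$, with $G$ smooth, periodic and positive definite. The torque balances read
$$G(\Theta)\dot\Theta=-K\vartheta+\big(M_i(u\cos\theta_i-v\sin\theta_i)\big)_i.\tag{2}$$
By Euclidean invariance, it suffices to study the equilibrium $\mathbf O$ given by $\mathbf x=0$, $\vartheta=0$.

The results involve the quantities
$$\begin{aligned}
\Delta&=(\eta-\xi)(M_3-M_1),&\Sigma&=M_1+M_2+M_3,\\
P&=17(M_1+M_3)-16M_2,&\Lambda&=11M_1-3M_2+M_3,\\
R&=9M_2(M_1+M_3)-7M_2^2-5M_1M_3,&s&=\operatorname{sign}(\Delta P).
\end{aligned}$$
If $P=0$, then $R=\frac{105}{256}(M_1+M_3)^2+\frac54(M_3-M_1)^2$. Hence $P$ and $R$ do not both vanish when $\Delta\neq0$.

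### B. Partial Controllability with Given Time and Field

**Definition 1.** The position is *$(T,h)$-controllable* if, from every state in some neighbourhood of $\mathbf O$, every position in some fixed neighbourhood of $0$ can be reached at time $T$ with $\|\mathbf H\|_\infty\le h$.

This property persists when $h$ increases. It also persists when $T$ increases, since one may first wait with zero field. STPLC in the sense of [1] therefore means $(T,h)$-controllability for all $T,h>0$.

**Definition 2.** For $\alpha_0=0$, the *critical field* and the *critical time* are
$$h^*=\inf\{h:\ (T,h)\text{-controllable for all }T>0\},$$
$$T^*=\inf\{T:\ (T,h)\text{-controllable for all }h>0\},$$
with $\inf\emptyset=\infty$. For any $\alpha_0$, we let $\rho(T,h,\alpha_0)$ be the supremum of the radii of the discs centred at $0$ whose points can all be reached from $\mathbf O$ at time $T$ with $\|\mathbf H\|_\infty\le h$.

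The straight swimmer is STPLC if and only if $h^*=0$, or equivalently $T^*=0$.

### C. Second-Order Expansion

Introduce the linear forms
$$c=\frac{\theta_3-\theta_1}2,\qquad\sigma=\frac{\theta_1-2\theta_2+\theta_3}2,\qquad\varphi=\frac{\theta_1+4\theta_2+\theta_3}6,\qquad r=\varphi+\frac{5\sigma}{27},$$
$$Y=-\tfrac16(5\theta_1+3\theta_2+\theta_3)=-\tfrac32r-\tfrac29\sigma+\tfrac23c,$$
and the quadratic forms
$$B(c,\sigma)=\tfrac1{54}\big(9\sigma^2+6(k-2)\sigma c+19c^2\big),$$
$$Q=\tfrac1{12}(5\theta_1^2+3\theta_2^2+\theta_3^2)+\tfrac k9c\sigma=\tfrac13Y^2+B(c,\sigma).$$

**Lemma 1.** *We have $G(\Theta)=G_0+O(|\Theta|^2)$, with*
$$G_0^{-1}=\frac65\begin{pmatrix}6&-3&1\\-3&4&-3\\1&-3&6\end{pmatrix},$$
*and*
$$\dot x=\frac{d}{dt}Q(\Theta)+\frac{2k}3c(\Theta)\varphi(\dot\Theta)+O(|\Theta|^3|\dot\Theta|),\qquad\dot y=Y(\dot\Theta)+O(|\Theta|^2|\dot\Theta|).$$

*Proof.* The centroid is $(\bar x,\bar y)=\mathbf x+(5\mathbf e_1+3\mathbf e_2+\mathbf e_3)/6$. At $\Theta=0$ its velocity vanishes by (1). The normal velocities of the midpoints are then $N\dot\Theta$, where
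$$N=\frac16\begin{pmatrix}-2&-3&-1\\1&0&-1\\1&3&2\end{pmatrix},\qquad\text{so}\quad G_0=N^TN+\frac I{12}=\frac1{12}\begin{pmatrix}3&3&1\\3&7&3\\1&3&3\end{pmatrix}.$$
At the next order, (1) gives $\dot{\bar x}=\frac k3\Theta^TN\dot\Theta$, and $\Theta^TN\dot\Theta=2c\dot\varphi+\frac13\frac d{dt}(c\sigma)$. This yields the main terms. By reflection in the $x$-axis, $G$ and the coefficients of $\dot\Theta$ in $\dot y$ are even in $\Theta$, while those in $\dot x$ are odd. This gives the orders of the remainders. ∎

Set
$$b=G_0^{-1}(M_1,M_2,M_3)^T,\qquad A_v=-G_0^{-1}\big(K+v\operatorname{diag}(M_i)\big).$$
The values of $c,\sigma,\varphi,r$ at $b$ are
$$\beta_c=3(M_3-M_1),\quad\beta_\sigma=\tfrac35(13M_1-14M_2+13M_3),\quad\beta_\varphi=2M_2-M_1-M_3,\quad\beta_r=\tfrac49\Sigma,$$
and $Y(b)=-\frac25\Lambda$. The linear system $\dot\psi=A_0\psi+bu$ is diagonal in these coordinates:
$$\dot c=-6c+\beta_cu,\qquad\dot\sigma=-\mu\sigma+\beta_\sigma u,\qquad\dot r=\beta_ru,\qquad\mu=\tfrac{162}5.\tag{3}$$

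Let $\omega=\beta_c\varphi-\beta_\varphi c$. For $\tau\in\mathbf R^3$,
$$\omega(G_0^{-1}\tau)=6\big[(M_2-M_3)\tau_1+(M_3-M_1)\tau_2+(M_1-M_2)\tau_3\big].$$
Taking $\tau=Kb$ and $\tau=(M_ib_i)_i$, we obtain the drift coefficient
$$a(v):=\tfrac{2k}3\,\omega(A_vb)=\tfrac{24}5k(M_3-M_1)(P+vR).\tag{4}$$

Let $\mathcal H_T=L^2(0,T)\times\mathbf R$. An element $V=(U,\zeta)$ is *admissible* if $U(t)=\int_0^tu$ for a bounded $u$, and $\zeta=U(T)$. Admissible elements form a dense subspace, so they are also dense in every closed hyperplane.

For $w\in H^1(0,T;\mathbf R^3)$ with $w(0)=0$, define
$$\Phi(V,w)=Q(b\zeta+w(T))+\frac{2k}3\Big[\frac{\beta_c\beta_\varphi}2\zeta^2+\beta_\varphi\zeta\,c(w(T))+\int_0^T\big(U\omega(\dot w)+c(w)\varphi(\dot w)\big)\Big].$$
If $V$ is admissible and $\psi=bU+w$, an integration by parts gives
$$\Phi(V,w)=Q(\psi(T))+\frac{2k}3\int_0^Tc(\psi)\varphi(\dot\psi).\tag{5}$$

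Given a bounded *reference field* $\bar v(t)$, let $w$ solve $\dot w=A_{\bar v}(bU+w)$, $w(0)=0$. We put
$$\mathcal Q(V)=\Phi(V,w),\qquad\mathcal Y(V)=Y(b\zeta+w(T)),\qquad\mathcal L(V)=L(b\zeta+w(T)),$$
where $L=\frac16\theta_3+\frac k{18}(\sigma+c)+\frac k3\varphi$. We write $\mathcal K_T=\ker\mathcal Y$.

Uniformly for bounded $T$ and $\bar v$,
$$\mathcal Q(V)=\Gamma\zeta^2+\int_0^Ta(\bar v)U^2+O(\|w\|_\infty\|V\|),\qquad\|w\|_\infty\le C\sqrt T\,\|V\|,\tag{6}$$
with $\Gamma=Q(b)+\frac k3\beta_c\beta_\varphi$. The map $U\mapsto w$ is compact from $L^2$ to $C^0$, and every term of the remainder in (6) has a factor $w$ or $w(T)$. That remainder is therefore weakly sequentially continuous.

If $\Lambda=0$, then $\beta_\varphi=\frac49\beta_c-\frac13\beta_\sigma$. Consequently
$$\Lambda=0,\ \Delta\ne0\quad\Longrightarrow\quad\Gamma=\tfrac1{54}\big(9\beta_\sigma^2-12\beta_\sigma\beta_c+(19+8k)\beta_c^2\big)>0.\tag{7}$$

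**Lemma 2.** *Fix $T_0,h_0$. Consider a trajectory from $\mathbf O$ with $T\le T_0$ and $\|\mathbf H\|_\infty\le h_0$. Let $V$ be the admissible element defined by $u$, and let $n=\|V\|+|\alpha_0|$. Then*
$$|x(T)-\mathcal Q(V)-\alpha_0\mathcal L(V)|\le Cen,\qquad|y(T)-\mathcal Y(V)|\le Ce,$$
*with $C$ independent of $T,\mathbf H,\alpha_0$, for each of the following choices:*

- *(a) $\bar v=v$ and $e=\|u\|_{L^1}\|V\|+|\alpha_0|$;*
- *(b) $\bar v=0$ and $e=\|\mathbf H\|_\infty\,n$.*

*Proof.* By (2), $|\dot\vartheta|\le C(|\vartheta|+|u|+|v\alpha_0|)$. Gronwall's lemma gives
$$|\vartheta|\le C(\|u\|_{L^1}+|\alpha_0|),\qquad|\vartheta|+|\dot\vartheta|\le C\|\mathbf H\|_\infty.$$
Let $g=\dot\vartheta-A_{\bar v}\vartheta-bu$ and $f=|g|+|\Theta|^2|\dot\Theta|$. We expand (2). In case (a),
$$f\le C(|\Theta|^2+|\alpha_0|)\le C(\|u\|_{L^1}|\vartheta|+|\alpha_0|).$$
In case (b), $f\le C\|\mathbf H\|_\infty|\Theta|$.

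In both cases $|g|\le C(|\vartheta|+|\alpha_0|)$. The function $\tilde w=\vartheta-bU$ solves $\dot{\tilde w}=A_{\bar v}(bU+\tilde w)+g$, so Gronwall's lemma gives $\|\tilde w\|_{H^1}+\|\Theta\|_{L^2}\le Cn$. It follows that $\|f\|_{L^2}\le Ce$, and then that $\|\tilde w-w\|_{H^1}\le Ce$.

Integrating Lemma 1 with $\Theta=(0,0,\alpha_0)+\vartheta$ and using (5), we get
$$x(T)=\Phi(V,\tilde w)+\alpha_0L(\vartheta(T))+O(en),\qquad y(T)=Y(\vartheta(T))+O(e).$$
The quadratic form $\Phi$ is bounded uniformly in $T\le T_0$. We may thus replace $\tilde w$ by $w$ within the same errors. ∎

### D. A Second-Order Test

**Lemma 3.** *Fix $T$ and $\bar v$ with $\mathcal Y\ne0$, and admissible $V_+,V_-\in\mathcal K_T$. Assume $\alpha_0=0$ or $\bar v=0$. There is $C$ such that, if $\varepsilon>0$, $\delta=\varepsilon+|\alpha_0|$ is small enough and*
$$\pm\big(\varepsilon^2\mathcal Q(V_\pm)+\varepsilon\alpha_0\mathcal L(V_\pm)\big)\ge\varrho>C\varepsilon\delta^{3/2},$$
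*then the disc of centre $0$ and radius $\varrho-C\varepsilon\delta^{3/2}$ is reached from $\mathbf O$ at time $T$ with $|\mathbf H-(\bar v,0)|\le C\varepsilon$. It is still reached after a sufficiently small change of the initial state and of $\alpha_0$.*

*Proof.* Take an admissible $V_0$ with $\mathcal Y(V_0)=1$. Apply $v=\bar v$ and the control $u$ associated with
$$\varepsilon\big((1-\nu_1)V_-+\nu_1V_++\nu_2V_0\big),\qquad0\le\nu_1\le1,\quad|\nu_2|\le\sqrt\delta.$$
Lemma 2 applies with $e=O(\varepsilon\delta)$ and $n=O(\delta)$. Thus $y(T)=\varepsilon\nu_2+O(\varepsilon\delta)$. Since $\varrho=O(\varepsilon\delta)$, we have $\pm y(T)>\varrho$ on the sides $\nu_2=\pm\sqrt\delta$. On the two other sides,
$$x(T)=\varepsilon^2\mathcal Q(V_\pm)+\varepsilon\alpha_0\mathcal L(V_\pm)+O(\varepsilon\delta^{3/2}).$$
By the Poincaré–Miranda theorem, a continuous map from a rectangle to $\mathbf R^2$ has a zero if its two components take opposite signs on the two respective pairs of opposite sides. We apply it to $\mathbf x(T)$ minus the target. For $C$ large the boundary inequalities are strict, so they survive small perturbations. ∎

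Taking $\alpha_0=0$ and using density, we obtain the following test.

**Corollary 1.** *If $\mathcal Y\neq0$ and $\mathcal Q$ takes both signs on $\mathcal K_T$, then for every $h>\|\bar v\|_\infty$ the straight swimmer is $(T,h)$-controllable, and $\liminf_{\alpha_0\to0}\rho(T,h,\alpha_0)>0$.*

**Lemma 4.** *Let $\Delta\ne0$, and let $\bar v$ equal a constant $v_0$ on an open interval $I\subset(0,T)$.*

- *(i) If $I$ ends at $T$, then $\mathcal Y\ne0$, except possibly for $v_0$ in a fixed finite set not containing $0$.*
- *(ii) If $\mathcal Y\ne0$ and $a(v_0)\ne0$, then $\mathcal Q$ takes the sign of $a(v_0)$ somewhere on $\mathcal K_T$.*

*Proof.* (i) If $\mathcal Y=0$, then $Y(e^{tA_{v_0}}b)=0$ for small $t>0$. Hence $Y$, $YA_{v_0}$ and $YA_{v_0}^2$ all vanish at $b\neq0$, and their determinant is zero. This determinant is a polynomial in $v_0$. It is nonzero at $v_0=0$, because (3) has distinct eigenvalues and $Y$ involves each of $c,\sigma,r$.

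(ii) Take $V_j=(\chi(t)\sin jt,0)$ with $0\ne\chi\in C_c^\infty(I)$. Then $V_j\rightharpoonup0$, so $\mathcal Y(V_j)\to0$. By (6), $\mathcal Q(V_j)\to\frac12a(v_0)\int\chi^2$. The projections of $V_j$ onto $\mathcal K_T$ give the same limit. ∎

## III. PARTIAL CONTROLLABILITY OF THE STRAIGHT SWIMMER

### A. Small Time

Our first result answers the question of [1].

**Theorem 1.** *Let $\alpha_0=0$. If $\Delta=0$, the position is not $(T,h)$-controllable for any $T,h$. If $\Delta\ne0$, then*
$$h^*=\begin{cases}0&\text{if }\Lambda=0\text{ and }\Delta P<0,\\ |P/R|\in[0,\infty]&\text{otherwise.}\end{cases}$$
*In particular, the straight swimmer is STPLC with respect to $(x,y)$ if and only if*
$$(\Delta\ne0\text{ and }P=0)\quad\text{or}\quad(\Lambda=0\text{ and }\Delta P<0).$$

*Proof. Step 1: $\Delta=0$.* If $k=0$, the centroid is fixed by (1). If $M_1=M_3$, we use the symmetry argument of [12, Prop. 1]. The transformation $(\mathbf x_i,\theta_i)\mapsto(2\mathbf x_2(0)-\mathbf x_{4-i},\theta_{4-i})$ preserves the equations and $\mathbf O$. By uniqueness, $\mathbf x_2$ is fixed. In both cases the free end stays within distance $3/2$ of $(3/2,0)$, so $x\ge0$.

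*Step 2: upper bounds.* Let $\Delta\ne0$ and $h>|P/R|$. By (4), $a$ changes sign in $(-h,h)$. Choose $v_\pm$ in this interval with $\pm a(v_\pm)>0$, outside the finite set of Lemma 4. Let $\bar v=v_+$ on $(0,T/2)$ and $\bar v=v_-$ on $(T/2,T)$. Lemma 4 and Corollary 1 give $(T,h)$-controllability for every $T$.

If $\Lambda=0$ and $\Delta P<0$, take $\bar v=0$ instead. By Lemma 4, $\mathcal Y\ne0$ and $\mathcal Q$ takes a negative value on $\mathcal K_T$. The element $(0,1)$ belongs to $\mathcal K_T$, and $\mathcal Q(0,1)=\Gamma>0$ by (7). Corollary 1 gives $h^*=0$.

*Step 3: lower bound.* Exclude this last case, and let $0<h<|P/R|$. Then $s\,a(v)$ has a positive lower bound on $[-h,h]$. For later use we allow any $\alpha_0$.

Consider a trajectory from $\mathbf O$ with $T\le1$, $\|\mathbf H\|_\infty\le h$ and $y(T)=0$. Lemma 2(a) and (6) give
$$x(T)=\Gamma\zeta^2+\int_0^Ta(v)U^2+O\big(\sqrt T\|V\|^2+|\alpha_0|n\big),\qquad|\Lambda\zeta|\le C\big(\sqrt T\|V\|+|\alpha_0|\big).$$
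If $\Lambda\ne0$, the second estimate lets us replace $\Gamma\zeta^2$ by $s\zeta^2$ in the first. If $\Lambda=0$, then $s=1$ and $\Gamma>0$. Either way, for some $a_0>0$,
$$s\,x(T)\ge(a_0-C\sqrt T)\|V\|^2-C|\alpha_0|\|V\|-C\alpha_0^2.$$
Hence there is $T_h>0$ such that
$$T\le T_h,\quad y(T)=0\quad\Longrightarrow\quad s\,x(T)\ge-C\alpha_0^2.\tag{8}$$
For $\alpha_0=0$, an open half of the $x$-axis is unreachable. ∎

**Remark 1.** The longitudinal field $-P/R$ cancels the drift. It is the field used in [5], to which the bound $h^*\le|P/R|$ is due for generic parameters.

The case $\Lambda=0$, $\Delta P<0$ is specific to partial controllability. A final pulse bends the swimmer and pulls its end along the axis, against the drift, with no sideways motion at first order. If we also require $\Theta(T)=0$, then $b\zeta=-\tilde w(T)=O(\sqrt T\|V\|)$, and Step 3 gives $x(T)\le0$ for small $T,h$. The full state of these swimmers is thus not small-time locally controllable.

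### B. Arbitrary Time

In this subsection and in Section IV, we assume $\Delta P\ne0$ and take $\bar v=0$. Then $\mathcal Y\ne0$ by Lemma 4. Put
$$a=a(0)=4k\beta_c(\beta_\sigma+\beta_\varphi),\qquad d=4k\beta_c\beta_r=\tfrac{16}3k(M_3-M_1)\Sigma,$$
$$E(p,q)=B(\beta_cp,\beta_\sigma q)+\frac{27d-5a}{264}\,p^2+\frac{45}{1936}(a+d)(p-q)^2.$$

We parametrize $\mathcal H_T$ by the pairs $(z,z_1)\in H^1(0,T)\times\mathbf R$ with $z(0)=0$, through the isomorphism
$$U=\dot z+(6+\mu)z+6\mu\int_0^tz,\qquad\zeta=z_1+(6+\mu)z(T)+6\mu\int_0^Tz.$$
We set $p=z_1+\mu z(T)$ and $q=z_1+6z(T)$. The three numbers $p,q,\zeta$ can be prescribed independently.

**Lemma 5.** *The vector $b\zeta+w(T)$ has coordinates $(c,\sigma,r)=(\beta_cp,\beta_\sigma q,\beta_r\zeta)$, and*
$$\mathcal Q=\tfrac13\mathcal Y^2+E(p,q)+\int_0^T\big(a\dot z^2+d\mu^2z^2\big).\tag{9}$$

*Proof.* By density we may take $V$ admissible. Then $\dot z(0)=0$, $z_1=\dot z(T)$ and $u=\ddot z+(6+\mu)\dot z+6\mu z$. The solution of (3) is
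$$c=\beta_c(\dot z+\mu z),\qquad\sigma=\beta_\sigma(\dot z+6z),\qquad r=\beta_rU.$$
Since $\dot\varphi=6\sigma+\beta_\varphi u$,
$$\tfrac{2k}3c\dot\varphi=\tfrac k3\beta_c\beta_\varphi\frac d{dt}(\dot z+\mu z)^2+(\dot z+\mu z)(a\dot z+\mu d\,z).$$
We integrate and use (5), together with $\frac k3\beta_c\beta_\varphi=\frac{27d-5a}{264}$ and $\mu z(T)^2=\frac{45}{968}(p-q)^2$. ∎

**Proposition 1.** *We have $T^*=\sup\{T:\ s\mathcal Q\ge0\text{ on }\mathcal K_T\}$, with $\sup\emptyset=0$. For $0<T<T^*$, the number*
$$m(T)=\sup_{0\ne V\in\mathcal K_T}\frac{\mathcal L(V)^2}{4|\mathcal Q(V)|}$$
*is finite. Moreover, there are $h_T,C>0$ such that, for all $\alpha_0$, every trajectory from $\mathbf O$ with $\|\mathbf H\|_\infty\le h\le h_T$ satisfies*
$$y(T)=0\quad\Longrightarrow\quad s\,x(T)\ge-(m(T)+Ch)\,\alpha_0^2.\tag{10}$$

*Proof.* Call the first supremum $T_1$. Delaying $U$ by an initial interval of zeros preserves $\mathcal Q$ and $\mathcal Y$, so $s\mathcal Q\ge0$ on $\mathcal K_T$ for every $T<T_1$. For $T>T_1$, the form takes both signs on $\mathcal K_T$, by Lemma 4. Corollary 1 then gives $T^*\le T_1$.

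Let $T<T_1$. We show that $s\mathcal Q$ is coercive on $\mathcal K_T$, by the classical argument for Legendre forms [13]. Otherwise there are unit vectors $V_j\in\mathcal K_T$ with $V_j\rightharpoonup V$ and $\mathcal Q(V_j)\to0$. By (6), $s\mathcal Q$ is $|a|\|U\|^2$ plus a weakly sequentially continuous form. Since $s\mathcal Q(V)\ge0$, we get $\mathcal Q(V)=0$ and $\|V\|=1$.

Delay $V$ to a time $T'\in(T,T_1)$. It then minimizes $s\mathcal Q$ on $\mathcal K_{T'}$. The variations $(z,z_1)=(\chi,0)$ with $\chi\in C_c^\infty(0,T')$ and $\int\chi=0$ belong to $\mathcal K_{T'}$. By (9), $a\ddot z-d\mu^2z$ is therefore constant on $(0,T')$. As $z$ vanishes on an initial interval, $z\equiv0$. Thus $V=(0,\pm1)$, which forces $\Lambda=\Gamma=0$ and contradicts (7). This proves coercivity, and hence $m(T)<\infty$.

Now take a trajectory with $y(T)=0$, and let $V'$ be the projection of its $V$ onto $\mathcal K_T$. By Lemma 2(b), $\|V-V'\|\le Chn$. For small $h$, this gives $n\le2(\|V'\|+|\alpha_0|)$ and
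$$x(T)=\mathcal Q(V')+\alpha_0\mathcal L(V')+O\big(h(\|V'\|^2+\alpha_0^2)\big).$$
By coercivity and the definition of $m(T)$,
$$s\,x(T)\ge(1-Ch)|\mathcal Q(V')|-2|\alpha_0|\sqrt{m(T)|\mathcal Q(V')|}-Ch\alpha_0^2.$$
Minimizing over $|\mathcal Q(V')|$ gives (10). Taking $\alpha_0=0$ in (10) shows that $T^*\ge T_1$. ∎

**Theorem 2.** *Assume $\Delta P\ne0$.*

- *(i) If $P\Sigma<0$, then $T^*\le\frac15\sqrt{|P/\Sigma|}$.*
- *(ii) If $P\Sigma\ge0$, then $T^*=\infty$ if and only if the binary quadratic form*
$$W(p,q)=sE(p,q)+\tfrac{45}{968}\sqrt{ad}\,(p-q)^2$$
*is nonnegative, on $\mathbf R^2$ when $\Sigma\neq0$, and on the line $\beta_\sigma q=3\beta_cp$ when $\Sigma=0$.*
- *(iii) If $\Delta P>0$, $\Delta\Sigma\ge0$ and $\eta\le7\xi$, then $T^*=\infty$.*

*Proof.* Note that $d/a=10\Sigma/(9P)$.

(i) The pair $z=\sin(2\pi t/T)$, $z_1=0$ has $p=q=\zeta=0$, so it lies in $\mathcal K_T$. By (9), $s\mathcal Q<0$ once $T>\frac{2\pi}\mu\sqrt{|a/d|}$. Finally, $\frac{2\pi}\mu\sqrt{9/10}<\frac15$.

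(ii) Here $sa>0$ and $sd\ge0$, so
$$s\int_0^T(a\dot z^2+d\mu^2z^2)\ge\mu\sqrt{ad}\,z(T)^2=\tfrac{45}{968}\sqrt{ad}\,(p-q)^2.\tag{11}$$
Thus $s\mathcal Q\ge W(p,q)$ on $\mathcal K_T$. When $\Sigma=0$, the condition $\mathcal Y=0$ is exactly $\beta_\sigma q=3\beta_cp$. This proves sufficiency.

Conversely, let $W(p,q)<0$ at an allowed point. With $z(T)$ fixed, (11) tends to an equality as $T\to\infty$ for $z$ proportional to $\sinh(\mu\sqrt{d/a}\,t)$, or to $t$ if $d=0$. We obtain an element with $s(\mathcal Q-\mathcal Y^2/3)<0$. If $\Sigma=0$, it already lies in $\mathcal K_T$.

If $\Sigma\ne0$, insert before $z$ an arc $(\gamma/T')\sin(\pi t/T')$ of duration $T'$. This leaves $p,q$ unchanged and adds $2\gamma/\pi$ to $\int z$. Some $\gamma$ independent of $T'$ therefore makes $\mathcal Y=0$. The integral in (9) changes by $O(1/T')$, so $s\mathcal Q<0$ for large $T'$, and $T^*<\infty$.

(iii) We have $a>0$, $d\ge0$ and $-1<k\le6$. Write $c=\beta_cp$ and $\sigma=\beta_\sigma q$. If $d\ge a$, then $E\ge B(c,\sigma)$. If $d<a$, we use $\frac{45}{1936}>\frac5{264}$ and $a-d=\frac{88}{27}k\beta_c\beta_\sigma$ to get
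$$E-B\ge(a-d)\Big(\tfrac{45}{1936}(p-q)^2-\tfrac5{264}p^2\Big)\ge-\tfrac{45}{968}(a-d)pq=-\tfrac{5k}{33}c\sigma.$$
In the two cases respectively,
$$54E\ge9\sigma^2+j\sigma c+19c^2,\qquad j=6k-12\quad\text{or}\quad j=-12-\tfrac{24}{11}k.\tag{12}$$
Both values satisfy $j^2<26^2<4\cdot9\cdot19$. Hence $W\ge E\ge0$, and (ii) applies. ∎

## IV. REACHABLE POSITIONS OF THE BENT SWIMMER

We can now measure the neighbourhood in the main theorem of [1]. We write $f\asymp g$ when $C^{-1}g\le f\le Cg$. Constants and smallness conditions may depend on $T$ and on all parameters of the swimmer except $\alpha_0$. In (iii) they may also depend on $h$.

**Theorem 3.** *Assume $\Delta P\ne0$ and $\alpha_0\neq0$. Let $h^*,T^*$ be the critical values of the corresponding straight swimmer.*

*(i) If $0<T<T^*$, then for small $h$ and $|\alpha_0|$,*
$$\rho(T,h,\alpha_0)\asymp|\alpha_0|\min(h,|\alpha_0|).$$
*Moreover $m(T)>0$, and $\rho/\alpha_0^2\to m(T)$ as $h\to0$ and $\alpha_0/h\to0$.*

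*(ii) If $T>T^*$, then for small $h$ and $|\alpha_0|$,*
$$\rho(T,h,\alpha_0)\asymp h\max(h,|\alpha_0|).$$

*(iii) If $0<h<h^*$ and $T$ is small enough, then $\rho\asymp\alpha_0^2$ as $\alpha_0\to0$. If $h>h^*$, then $\liminf_{\alpha_0\to0}\rho>0$ for every $T>0$.*

*(iv) If $\eta=2\xi$, $\Delta P>0$ and $\Delta\Sigma\ge0$, then for every $T>0$ there is $h_T>0$ such that, in physical units,*
$$\rho(T,h,\alpha_0)\le\frac{\ell\,\alpha_0^2}5\qquad\text{for all }h\le h_T\text{ and all }\alpha_0.$$

*Proof. Step 1: $\mathcal L$ is not identically zero on $\mathcal K_T$.* On $\ker Y$ we have $\varphi=\frac49c-\frac13\sigma$ and $\theta_3=\frac{13}9c+\frac13\sigma$, so
$$L=\tfrac1{54}\big(3(1-k)\sigma+(13+11k)c\big).\tag{13}$$
If $\Sigma\ne0$, choose $p=1$, $q=0$ and $\zeta$ such that $\mathcal Y=0$. Then $\mathcal L=(13+11k)\beta_c/54\ne0$. If $\Sigma=0$, then $\beta_\sigma=\frac{27}{55}P\ne0$. Choosing $p=1$ and $\beta_\sigma q=3\beta_c$ gives $\mathcal L=(22+2k)\beta_c/54\ne0$. In particular, $m(T)>0$ for $T<T^*$.

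*Step 2: upper bounds in (i) and (ii).* Since $\|V\|\le Ch$, Lemma 2(b) gives $|x(T)|\le Ch(h+|\alpha_0|)$. This is the upper bound in (ii), and in (i) when $h\le|\alpha_0|$. For $T<T^*$, (10) gives
$$\rho\le(m(T)+Ch)\,\alpha_0^2,\tag{14}$$
which covers the rest of (i).

*Step 3: lower bound in (i).* By density, there is an admissible $V\in\mathcal K_T$ whose ratio $m'=\mathcal L(V)^2/(4|\mathcal Q(V)|)$ is as close to $m(T)$ as we wish. After multiplying $V$ by a scalar,
$$s\mathcal Q(V)=m',\qquad s\alpha_0\mathcal L(V)=2m'|\alpha_0|.$$
Then
$$s\big(\varepsilon^2\mathcal Q(\pm V)+\varepsilon\alpha_0\mathcal L(\pm V)\big)=m'(\varepsilon^2\pm2\varepsilon|\alpha_0|).$$
Take $\varepsilon=\min(|\alpha_0|,h/C)$. Lemma 3 applies to $V_\pm=\pm sV$ with $\varrho=m'\varepsilon|\alpha_0|$, and gives
$$\rho\ge\big(m'-C|\alpha_0|^{1/2}\big)\,\varepsilon|\alpha_0|.$$
This is the required bound. When $\alpha_0/h\to0$, we eventually have $\varepsilon=|\alpha_0|$. Together with (14), letting $m'\to m(T)$ gives the limit.

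*Step 4: lower bound in (ii).* By Proposition 1 and Lemma 4, $\mathcal Q$ takes both signs on $\mathcal K_T$. By Step 1 and density, there are admissible $V_\pm\in\mathcal K_T$ with $\pm\mathcal Q(V_\pm)>0$ and $\mathcal L(V_\pm)\ne0$. Changing their signs if needed, we have $\pm\alpha_0\mathcal L(V_\pm)>0$. Lemma 3 then applies with $\varepsilon=h/C$ and $\varrho$ a fixed positive multiple of $\varepsilon(\varepsilon+|\alpha_0|)$.

*Step 5: proof of (iii).* For $h<h^*$, the upper bound is (8). That estimate also shows $T^*\ge T_h$. For $T<T_h$, the lower bound follows from (i), because $\rho$ is nondecreasing in $h$. For $h>h^*$, Step 2 of the proof of Theorem 1 verifies the hypotheses of Corollary 1.

*Step 6: proof of (iv).* Here $k=1$, and $T^*=\infty$ by Theorem 2. On $\mathcal K_T$, (13) gives $\mathcal L=\frac49c$ with $c=\beta_cp$. In (12) we have $|j|\le\frac{156}{11}$. Minimizing over $\sigma$ yields
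$$\mathcal Q\ge E\ge\tfrac1{54}\Big(19-\tfrac{676}{121}\Big)c^2=\tfrac{541}{2178}\,c^2.$$
Hence $m(T)\le\frac{968}{4869}<\frac15$ for every $T$, and (14) concludes. ∎

## V. NUMERICAL EXAMPLES

Table I applies the results to four swimmers with $\eta=2\xi$. Moments are in $\mathrm{A\,\mu m^2}$, and $h^*$ is in units of $\kappa/(\mathrm{A\,\mu m^2})$.

| $(M_1,M_2,M_3)$ | sign of $\Delta$ | $P$ | $\Lambda$ | $h^*$ | $T^*$ |
|---|---|---|---|---|---|
| $(1.6,\,2.4,\,3.2)$ | $+$ | $43.2$ | $13.6$ | $135/118$ | $\infty$ |
| $(3.2,\,2.4,\,1.6)$ | $-$ | $43.2$ | $29.6$ | $135/118$ | positive, finite |
| $(7,\,17,\,9)$ | $+$ | $0$ | $35$ | $0$ | $0$ |
| $(3,\,13,\,6)$ | $+$ | $-55$ | $0$ | $0$ | $0$ |

*Table I. Critical field and critical time of four straight swimmers.*

The first row has the parameters simulated in [1]. With the value $\kappa=8.3\times10^{-7}\ \mathrm{N\,\mu m}$ used there, $h^*$ is about $0.95$ tesla. Without the bend, controlling the position in arbitrarily small time requires a field of this size. With the bend, parts (i) and (iv) of Theorem 3 apply for every $T$.

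The second row is the same swimmer, located by its other end. Here $s=-1$ and $\beta_\varphi=0$, so $W(1,1)=-B(\beta_c,\beta_\sigma)<0$ and $T^*$ is finite. Given enough time, arbitrarily weak fields thus locally control one end of this straight swimmer, but never the other.

The last two rows illustrate the two exceptional families of Theorem 1.

## VI. CONCLUSION AND PERSPECTIVES

The hypothesis $\alpha_0\ne0$ in the theorem of [1] can be removed exactly for the two families of Theorem 1. For all other swimmers with $\Delta\ne0$, the neighbourhood given by that theorem shrinks like $\alpha_0^2$ when the time and the field bound are small and fixed. For the parameters of [1], this holds in every fixed time, under a field bound that depends on that time.

We have not treated the boundary cases $h=h^*$ and $T=T^*$, nor the size of $\rho$ when $\Delta P=0$. It would also be useful to know how fast the bound $h_T$ in Theorem 3(iv) must decrease as $T$ grows.
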